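# Tight Exponents for Chamfer Distance Under Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

For sets $A,B\subset\mathbb R^d$ of $m$ and $n$ points, $\operatorname{CDuT}(A,B)$ is the smallest Chamfer distance from a translate of $A$ to $B$. Halevi, Zhang and Zhang compute it on the line in time $O(mn\log(mn))$. We ask whether each further dimension costs another factor $mn$, and show that for the Euclidean metric it does. For every fixed $d\ge2$, we give an algorithm that finds the optimum to high precision in time $(mn)^d$, up to polylogarithmic factors. The Strong Exponential Time Hypothesis (SETH) rules out time $O((mn)^{d-\delta})$, at every polynomial ratio between $m$ and $n$. For sets of comparable size the exponent is therefore exactly $2d$, and the planar problem is quartic. We also show that, under SETH, the best exponent of $1/\varepsilon$ for a $(1+\varepsilon)$-approximation is $d/2$, up to an additive constant.

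## 1 Introduction

Let $A,B\subset\mathbb R^d$ with $|A|=m$ and $|B|=n$. The Chamfer distance and its translation-invariant version are

$$\operatorname{CD}(A,B)=\sum_{a\in A}\min_{b\in B}\|a-b\|,\qquad \operatorname{CDuT}(A,B)=\min_{t\in\mathbb R^d}\operatorname{CD}(A+t,B).$$

The norm is Euclidean except where we name another one.

Halevi, Zhang and Zhang [1] introduced $\operatorname{CDuT}$ and built their algorithms around the $mn$ candidate translations $b-a$. On the line one candidate is optimal, and their sweep through the candidates is conditionally optimal. In higher dimensions they leave exact computation open for $\ell_p$ with $1<p<\infty$.

The objective is governed by an overlay of $m$ Voronoi diagrams, which can have about $(mn)^d$ cells. However, the diagrams are all translates of one another, and the input has only $m+n$ points. One might hope to exploit this repetition and pay the product $mn$ only once. We show that, under SETH, it must be paid in every dimension.

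### 1.1 Our Results

For every fixed $d\ge2$ we prove the following.

(a) For integer coordinates in $[-\Delta,\Delta]$, a deterministic algorithm computes $\operatorname{CDuT}$ within additive error $\varepsilon$ in time $(mn)^d\operatorname{polylog}(mn\Delta/\varepsilon)$ (Theorem 3.3).

(b) Under SETH, no algorithm achieves additive error $1$ in time $O((mn)^{d-\delta})$, even for polynomially bounded coordinates. This holds at every polynomial ratio between $m$ and $n$, and in $\ell_p$ for every rational $1<p<\infty$ (Theorem 4.2).

(c) A $(1+\varepsilon)$-approximation can be computed in time $O((mn)^2\varepsilon^{-d/2}\log(2/\varepsilon))$ (Theorem 3.4). The bound in [1] is $O(mn^2\varepsilon^{-(d+1)})$.

(d) Under SETH, a $(1+\varepsilon)$-approximation in time $m^{O(1)}n^\alpha\varepsilon^{-\beta}$ requires $\alpha+2\beta\ge d$ (Theorem 4.8).

The case $n=1$ is the geometric median problem, which is not solvable by radicals [9]. We therefore take polylogarithmic dependence on the error as the meaning of an exact solution.

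## 2 Related Work

For $\ell_1$ and $\ell_\infty$, the paper [1] states an $O((mn)^{d+1})$ algorithm. It also gives a near-quadratic lower bound on the line, and excludes time $(n/\varepsilon)^{o(d)}$ by reductions for $\ell_1$ and $\ell_\infty$. Both lower bounds adapt those of Bringmann, Staals, Węgrzycki and van Wordragen [2] for Earth Mover's Distance under translation. The authors of [2] note that their techniques give no $n^{\Omega(d)}$ bound for $\ell_2$. Fine-grained bounds for Hausdorff distance under translation appear in [6, 7, 8].

With squared distances, $\operatorname{CDuT}$ is the objective of the translational iterative closest point (ICP) heuristic. Ezra, Sharir and Efrat [3] bound the number of nearest-neighbor assignments by $O((mn)^d)$. Ben-Avraham et al. [5] find local minima faster, and remark that they know no way to find the global minimum without exhaustive search. Corollary 4.7 shows that exhaustive search is conditionally optimal.

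Several of our tools are borrowed. Lifting an overlay to a polytope follows Koltun and Sharir [4]. Far-field expansions on a quadtree come from multipole methods [10], and nets of spacing $\sqrt\varepsilon$ from convex approximation [16]. Encoding truth assignments by residues modulo primes goes back to Stockmeyer and Meyer [11]. Translates of a short pattern are used to build a long one in [7].

## 3 Algorithms and Analyses

### 3.1 Notation

We write $|x|$ for the Euclidean norm. Hidden constants may depend on $d$ and, in Section 4, on $p$. Let $\mathrm{OPT}=\operatorname{CDuT}(A,B)$, attained at $t^*$.

An *assignment* is a map $\sigma:A\to B$. Its cost is $F_\sigma(t)=\sum_a|a+t-\sigma(a)|$, so $\operatorname{CD}(A+t,B)=\min_\sigma F_\sigma(t)$. Minimizing $F_\sigma$ means finding a geometric median of the differences $\sigma(a)-a$.

### 3.2 Algorithm 1: Line Sweeping for High-Precision Chamfer Distance

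Assume integer coordinates in $[-\Delta,\Delta]$, and put $K=[-3\Delta,3\Delta]^d$. Call $\sigma$ *strict* if, for some $t$ in the interior of $K$, each $\sigma(a)$ is the unique nearest neighbor of $a+t$.

Some strict assignment has $\min_tF_\sigma(t)=\mathrm{OPT}$. Indeed, we may take $t^*\in[-2\Delta,2\Delta]^d$, since projecting onto this cube increases no distance. Approach $t^*$ by translations without ties, and pass to a subsequence with a constant assignment.

Computing a geometric median from scratch for each strict assignment would lose a factor $m$. We avoid this by changing one point at a time and maintaining the median.

**Lemma 3.1 (Listing the assignments).** *In time $(mn)^d\operatorname{polylog}(mn\Delta)$ one can generate a sequence of $O((mn)^d)$ assignments that contains every strict assignment, and in which consecutive assignments differ at no more than one point.*

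*Proof.* The nearest neighbor of $a+t$ is the $b$ minimizing the affine function $h_{a,b}(t)=|b|^2-2\langle b,a+t\rangle$. On $K$ we have $|h_{a,b}|\le9d\Delta^2$. For $I\subseteq A$, define the polytope

$$P_I=\{(t,z)\in K\times\mathbb R^I:\ -10d\Delta^2\le z_a\le h_{a,b}(t)\text{ for all }a\in I,\ b\in B\}.$$

Add $\xi^j$ to the constant term of the $j$-th inequality of $P_A$, for an infinitesimal $\xi>0$. Use the same perturbed $K$ and $h_{a,b}$ for every $I$. Inequalities that are tight at a common point now have linearly independent normals, since a dependence would make a nonzero polynomial in $\xi$ vanish. Thus every $P_I$ is simple. Strict assignments remain strict. Each comparison below involves $O(1)$ inequalities, so it can be made symbolically in polylogarithmic time.

Consider every $I$ of size $\min(m,d-1)$. The polytope $P_I$ has $O(n)$ facets and dimension at most $2d-1$. By the upper bound theorem [12], a $D$-polytope with $O(n)$ facets has $O(n^{\lfloor D/2\rfloor})$ faces. So $P_I$ has $O(n^{d-1})$ edges. List them by graph search with simplex pivots, using $O(n)$ comparisons per edge.

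For each edge whose projection to $t$-space is not a point, take the line containing that projection. For $a\in I$, fix $\sigma(a)$ to be a point $b$ whose inequality is tight on the edge. There are $O(1)$ ways to do this, and we try them all.

Now sweep the line. For each $a\notin I$, keep $\sigma(a)$ equal to a minimizer of $h_{a,b}$ at the current point. A lower envelope of $n$ linear functions of one variable has fewer than $n$ breakpoints. One sweep therefore makes $O(mn)$ single-point changes, including initialization, and takes $O(mn\log(2mn))$ comparisons. There are $O((mn)^{d-1})$ sweeps, which gives the stated bounds.

It remains to show that a strict $\sigma$ is visited. The region

$$C=\{t\in K:h_{a,\sigma(a)}(t)\le h_{a,b}(t)\text{ for all }a,b\}$$

is a $d$-polytope. Setting $z_a=h_{a,\sigma(a)}(t)$ identifies it with a face of $P_A$. On the relative interior of an edge $e$ of $C$, exactly $m+d-1$ inequalities of $P_A$ are tight. These are the $m$ inequalities $(a,\sigma(a))$ and $d-1$ others.

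Choose $I$ to contain every $a$ occurring in those $d-1$ others. The lift of $e$ to $P_I$ has $|I|+d-1$ independent tight inequalities, so it lies in an edge of $P_I$. Hence we sweep the line through $e$ with the choice $\sigma|_I$. On the relative interior of $e$, the point $\sigma(a)$ is the unique minimizer for every $a\notin I$. So this sweep visits $\sigma$. ∎

**Lemma 3.2 (Dynamic geometric median).** *One can maintain a multiset $X$ of at most $m$ integer points of $[-2\Delta,2\Delta]^d$ under insertions, deletions and queries, each in time $\operatorname{polylog}(m\Delta/\varepsilon)$. With $s(t)=\sum_{x\in X}|t-x|$, a query returns $\hat t$ and $\hat s$ such that $s(\hat t)\le\min s+\varepsilon$ and $|\hat s-\min s|\le\varepsilon$.*

The structure stores moments of the points in dyadic cubes. Appendix A gives the proof.

> **Algorithm 1**
> 1. Generate the assignments $\sigma$ of Lemma 3.1.
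> 2. Keep $\{\sigma(a)-a:a\in A\}$ in the structure of Lemma 3.2, with error $\varepsilon/3$.
> 3. Query at every assignment, and return the answer $(\hat t,\hat s)$ with the least $\hat s$.

**Theorem 3.3 (Correctness of Algorithm 1).** *For $\varepsilon\in(0,1/2)$, Algorithm 1 runs in time $(mn)^d\operatorname{polylog}(mn\Delta/\varepsilon)$. Its output satisfies $|\hat s-\mathrm{OPT}|\le\varepsilon$ and $\operatorname{CD}(A+\hat t,B)\le\mathrm{OPT}+\varepsilon$.*

*Proof.* The two lemmas give the running time. Every assignment has $\min F_\sigma\ge\mathrm{OPT}$, and some visited assignment attains equality. Hence $|\hat s-\mathrm{OPT}|\le\varepsilon/3$. For the selected assignment,

$$\operatorname{CD}(A+\hat t,B)\le F_\sigma(\hat t)\le\hat s+2\varepsilon/3\le\mathrm{OPT}+\varepsilon.\qquad∎$$

If two of the integer vectors $\sigma(a)-a$ differ, then $F_\sigma\ge1$ everywhere. So $\mathrm{OPT}$ is either zero or at least one, and the theorem also gives its value with relative error $\varepsilon$.

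### 3.3 Algorithm 2: Coarse-Net $(1+\varepsilon)$-Approximation

The local nets in [1] have spacing proportional to $\varepsilon$. Spacing $\sqrt\varepsilon$ suffices, because the first-order errors cancel at an optimum.

> **Algorithm 2**
> 1. Compute $u=\min_{c\in B-A}\operatorname{CD}(A+c,B)$. If $u=0$, return the best candidate.
> 2. For every $c\in B-A$ and every radius $r=2^{-j}u/m$ with integer $0\le j\le\log_2(2/\varepsilon)$, build a $(\sqrt\varepsilon\,r/2)$-net of the ball of radius $r$ about $c$.
> 3. Return the best translation among the candidates and the net points.

**Theorem 3.4 (Correctness of Algorithm 2).** *For $\varepsilon\in(0,1)$, Algorithm 2 returns a $(1+\varepsilon)$-approximation using $O((mn)^2\varepsilon^{-d/2}\log(2/\varepsilon))$ distance computations.*

*Proof.* Each net can be taken from a grid and has $O(\varepsilon^{-d/2})$ points. Each translation costs $mn$ distance computations.

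Let $\rho$ be the distance from $t^*$ to the nearest candidate. Every term of the optimal sum is at least $\rho$, so $\rho\le\mathrm{OPT}/m$. The objective is $m$-Lipschitz, which gives $\mathrm{OPT}\le u\le2\,\mathrm{OPT}$, as in [1]. If $\rho\le\varepsilon\,\mathrm{OPT}/m$, the nearest candidate is good enough.

Otherwise some radius satisfies $r/2<\rho\le r$. Then some net point $t^*+v$ has $|v|\le\sqrt\varepsilon\rho$. Let $\sigma$ be a nearest-neighbor assignment at $t^*$. Since $\rho>0$, the function $F_\sigma$ is differentiable at its minimizer $t^*$, and its gradient there is zero. Sum the inequality

$$|y+v|\le|y|+\frac{\langle y,v\rangle}{|y|}+\frac{|v|^2}{2|y|}$$

over $y=a+t^*-\sigma(a)$. The linear terms cancel, leaving

$$F_\sigma(t^*+v)\le\mathrm{OPT}+\varepsilon m\rho/2\le(1+\varepsilon)\mathrm{OPT}.\qquad∎$$

## 4 Fine-Grained Complexity

**Hypothesis 4.1 (SETH [15]).** *For every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$.*

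Our reductions are deterministic, so randomized SETH gives the same bounds for randomized algorithms.

**Theorem 4.2 (Lower bound in fixed dimension).** *Fix $d\ge2$, a rational $p\in(1,\infty)$, a rational $\theta\in[0,1]$, and $\delta>0$. Under SETH, no algorithm computes $\operatorname{CDuT}$ in $\ell_p^d$ within additive error $1$ in time $O((mn)^{d-\delta})$. This holds even when $m=(mn)^{\theta+o(1)}$ and the coordinates are integers of magnitude $(mn)^{O(1)}$.*

Taking $\theta=1/2$ rules out time $O((m+n)^{2d-\delta})$.

We first write satisfiability as a list of periodic conditions on a point of $[0,N]^d$. We then factor each condition into $N^\theta$ translates of a piece of size about $N^{1-\theta}$. Finally, we realize the pieces as distances to point sets. In $o(1)$ terms, $k$ is fixed and $\nu\to\infty$.

**Lemma 4.3 (Periodic constraints).** *Given a $k$-CNF formula on $\nu$ variables, one can compute an integer $N=2^{\nu/d+o(\nu)}$ and constraints $(\lambda_g,S_g)_{g\in G}$ in time $N^{o(1)}$. Here $\lambda_g\in\mathbb Z^d\setminus\{0\}$, and $S_g\subseteq\mathbb Z$ is nonempty with period $P_g$. The numbers $|G|$, $|\lambda_g|$ and $P_g$ are $N^{o(1)}$, and:*

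1. *$\sum_g\langle\lambda_g,t\rangle^2=\kappa|t|^2$ for an integer $1\le\kappa\le N^{o(1)}$.*
2. *If the formula is satisfiable, some $t\in[0,N]^d$ has $\langle\lambda_g,t\rangle\in S_g$ for all $g$.*
3. *Otherwise $\sum_g\operatorname{dist}(\langle\lambda_g,t\rangle,S_g)^2\ge\gamma$ for all $t\in\mathbb R^d$, where $\gamma=(1+\max_g\|\lambda_g\|_1)^{-2}=N^{-o(1)}$.*

*Proof.* We may assume the clauses are distinct and nonempty, so there are $O(\nu^k)$ of them. Let $l=\lceil\sqrt{\nu/d}\rceil$ and $N=2^{l(l+1)}$. After padding, split the variables into blocks of size $l$, indexed by $(j,i)\in[d]\times[l]$.

Choose distinct primes $p_{j,i}\in[2^l,2^{l+1}]$, which exist for large $l$. A vector $t\in\mathbb Z^d$ assigns to block $(j,i)$ the lowest $l$ bits of $t_j\bmod p_{j,i}$. By the Chinese remainder theorem, every truth assignment arises from some $t\in\{0,\dots,N\}^d$.

For a clause, let $P\le2^{k(l+1)}$ be the product of the primes of the blocks it meets. Choose $\lambda\in\{0,\dots,P-1\}^d$ with $\lambda\equiv e_j\pmod{p_{j,i}}$ for each such block, where $e_j$ is the $j$-th basis vector. Then $\langle\lambda,t\rangle\equiv t_j\pmod{p_{j,i}}$. So $\langle\lambda,t\rangle\bmod P$ determines whether the clause holds. Add the constraint $(\lambda,S)$, where $S$ is the union of the satisfying residue classes.

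Add $(e_j,\mathbb Z)$ for each $j$. Then, for each $\lambda$ used so far and each $i<j$, add $(\lambda_ie_j-\lambda_je_i,\mathbb Z)$ if this vector is nonzero. Lagrange's identity

$$\langle\lambda,t\rangle^2+\sum_{i<j}(\lambda_it_j-\lambda_jt_i)^2=|\lambda|^2|t|^2$$

gives property 1. Property 2 holds by construction.

Suppose the sum in property 3 is less than $\gamma$. The constraints $(e_j,\mathbb Z)$ give $z\in\mathbb Z^d$ with $\|t-z\|_\infty<\sqrt\gamma$. Hence

$$\operatorname{dist}(\langle\lambda_g,z\rangle,S_g)<\sqrt\gamma\,(1+\|\lambda_g\|_1)\le1.$$

These distances are integers, so they vanish and $z$ encodes a satisfying assignment. ∎

Listing a constraint explicitly takes about $N$ points, which would give only exponent $d$ in the input size. The next identity is what doubles the exponent.

**Lemma 4.4 (Factoring a periodic set).** *Let $Z\subset[0,T]$ be finite with $0,T\in Z$, and put $\varphi_Z(s)=\min_{z\in Z}(z^2-2zs)$. For $S=\bigcup_{i=0}^{\mu-1}(Z+iT)$ and every real $s$,*

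$$\operatorname{dist}(s,S)^2=s^2+\sum_{i=0}^{\mu-1}\varphi_Z(s-iT).$$

*Proof.* We have $\varphi_Z(s)=\operatorname{dist}(s,Z)^2-s^2$. This equals $0$ for $s\le0$, and $(s-T)^2-s^2$ for $s\ge T$.

Choose $0\le j<\mu$ so that $[jT,(j+1)T]$ is nearest to $s$. The terms with $i>j$ vanish. Those with $i<j$ telescope to $(s-jT)^2-s^2$. The term $i=j$ equals $\operatorname{dist}(s,S)^2-(s-jT)^2$. ∎

Let $q$ be the exponent dual to $p$, and let $r=\min(p,q)\in(1,2]$.

**Lemma 4.5 (Concave gadget).** *Let $\lambda\ne0$, let $Z$ be as above, and let $\eta,H>0$. There are sets $B^+$ and $B^-$, each with one point of $\ell_p$ norm $H+\eta z^2$ for every $z\in Z$, such that for all $x$,*

$$\operatorname{dist}_p(x,B^+)+\operatorname{dist}_p(x,B^-)=2H+2\eta\,\varphi_Z(\langle\lambda,x\rangle)+E_1+E_2,$$

*where $|E_1|=O((\eta T|\lambda|)^r|x|)$ and $0\le E_2=O(H^{1-r}|x|^r)$.*

*Proof.* Clarkson's inequalities [13] imply

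$$\tfrac12(\|y+x\|_p+\|y-x\|_p)\le(\|y\|_p^r+\|x\|_p^r)^{1/r}.$$

Suppose $\|y\|_p=\|v\|_q=\langle v,y\rangle=1$. Since $\|y\pm x\|_p\ge1\pm\langle v,x\rangle$, we obtain

$$0\le\|y+x\|_p-1-\langle v,x\rangle\le2\|x\|_p^r.\tag{1}$$

The same holds with $p$ and $q$ exchanged.

As $d\ge2$, we can choose $w$ and $u$ with $\langle\lambda,w\rangle=0$ and $\|w\|_p=\|u\|_q=\langle u,w\rangle=1$. For each sign and each $z\in Z$, set

$$\tilde v=\pm u-2\eta z\lambda,\qquad v=\tilde v/\|\tilde v\|_q.$$

The dual form of (1) has no linear term here, so $\|v-\tilde v\|_q=\|\tilde v\|_q-1=O((\eta T|\lambda|)^r)$.

Take $y$ with $\|y\|_p=\langle v,y\rangle=1$, and put $b=-(H+\eta z^2)y$ in $B^\pm$. By (1),

$$0\le\|x-b\|_p-\bigl(H+\eta z^2+\langle v,x\rangle\bigr)\le2H^{1-r}\|x\|_p^r.$$

Replacing $v$ by $\tilde v$ changes the bracket by $O((\eta T|\lambda|)^r|x|)$ and turns it into

$$H\pm\langle u,x\rangle+\eta(z^2-2z\langle\lambda,x\rangle).$$

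Minimize over $z$ and add the two signs. ∎

We combine gadgets as in [1, 2]. Appendix B proves the form we need.

**Lemma 4.6 (Gadget combination).** *Let $(A_i,B_i)$ be pairs of nonempty sets with coordinates in $[-D,D]$, and let $M=\sum_i|A_i|$. Translate the $i$-th pair by $20d^2MD\cdot i\,e_1$, and let $A,B$ be the unions. Then*

$$\operatorname{CDuT}(A,B)=\min_t\sum_i\operatorname{CD}(A_i+t,B_i).$$

*The same holds for squared distances.*

*Proof of Theorem 4.2.* Apply Lemma 4.3 and let $\mu=\lceil N^\theta\rceil$.

**Factoring the constraints.** Put $W_g=\|\lambda_g\|_1N$, and choose $s_g\in S_g\cap(-W_g-P_g,-W_g]$. Let $T_g$ be the least multiple of $P_g$ with $\mu T_g\ge2W_g+P_g$. Define

$$Z_g=(S_g-s_g)\cap[0,T_g],\qquad A_g=\Bigl\{-(s_g+iT_g)\frac{\lambda_g}{|\lambda_g|^2}:0\le i<\mu\Bigr\},$$

$$\Psi(t)=\sum_g\operatorname{dist}\bigl(\langle\lambda_g,t\rangle,\ S_g\cap[s_g,s_g+\mu T_g]\bigr)^2.$$

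Then $0,T_g\in Z_g$ and $|Z_g|=N^{1-\theta+o(1)}$. The interval $[s_g,s_g+\mu T_g]$ contains $[-W_g,W_g]$. So $\Psi$ has a zero in $[0,N]^d$ if the formula is satisfiable, and otherwise $\Psi\ge\gamma$ everywhere.

Set $t_0=\kappa^{-1}\sum_gs_g\lambda_g$ and $C_0=\sum_gs_g^2-\kappa|t_0|^2$, and write $x=t-t_0$. Lemma 4.4 and property 1 give

$$\Psi(t)=\kappa|x|^2+\Phi(t),\qquad\Phi(t)=C_0+\sum_g\sum_{a\in A_g}\varphi_{Z_g}(\langle\lambda_g,a+t\rangle).\tag{2}$$

The quantities $T_g$, $|s_g|$, $|a|$, $|t_0|$ and $\mu|G|$ are all at most $N^{1+o(1)}$. Thus $|\Phi(t)|\le N^4(1+|x|)$ for large $N$.

**The quadratic term.** Define

$$\Gamma(x)=\sum_{w\in\{-1,1\}^d}(\|x+w\|_p-\|w\|_p).$$

This function is convex, smooth for $|x|\le1/2$, and invariant under signed permutations of the coordinates. The second derivative of $\|\cdot\|_p$ in the first coordinate at each $w$ is $(p-1)(d-1)d^{1/p-2}$. Hence, for $|x|\le1/2$,

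$$\Gamma(x)=c|x|^2+O(|x|^4),\qquad c=2^{d-1}(p-1)(d-1)d^{1/p-2}>0.$$

**The instance.** Set

$$\eta=N^{-\lceil11/(r-1)\rceil},\qquad H=(N^{13}/\eta)^{\lceil1/(r-1)\rceil},\qquad h=\frac{c}{2\eta\kappa}.$$

For each $g$, take the pairs $(A_g,B_g^+)$ and $(A_g,B_g^-)$, where $B_g^\pm$ come from Lemma 4.5 applied to $\lambda_g$ and $Z_g$. For each $w\in\{-1,1\}^d$, take the pair $(\{-t_0\},\{-hw\})$.

Let $F(t)$ be the total cost of these pairs, and let $V=2H\mu|G|+2^dhd^{1/p}-2\eta C_0$. Then

$$\frac{F(t)-V}{2\eta}=Q(x)+\Phi(t)+E_1'+E_2',\qquad Q(x)=\frac{h\,\Gamma(x/h)}{2\eta}.\tag{3}$$

Here $E_1'$ and $E_2'$ are the summed errors of Lemma 4.5, divided by $2\eta$. For every $t$, we have $E_2'\ge0$ and

$$|E_1'|\le\eta^{r-1}N^5(1+|x|)\le N^{-6}(1+|x|).$$

**Near translations.** Suppose $|x|\le N^5$. Then $E_2'\le N^{12}H^{1-r}/\eta\le1/N$. Since $\eta\le N^{-11}$, we also have $|x|\le h/2$ and

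$$Q(x)=\kappa|x|^2+O(\kappa^3\eta^2|x|^4)=\kappa|x|^2+O(1/N).$$

So (3) equals $\Psi(t)+O(1/N)$. This region contains $[0,N]^d$.

**Far translations.** Suppose $|x|>N^5$. The function $Q$ is convex, vanishes at $0$, and is at least $N^{10}/2$ on the sphere of radius $N^5$. Thus $Q(x)\ge N^5|x|/2$. The remaining terms of (3) total at least $-4N^4|x|$. So (3) is at least $1\ge\gamma$.

**Conclusion.** A satisfiable formula gives $\min F\le V+O(\eta/N)$. An unsatisfiable one gives $\min F\ge V+2\eta\gamma-O(\eta/N)$. The gap is at least $\eta\gamma$ for large $N$.

Combine the pairs by Lemma 4.6. All coordinates are at most $N^{O(1)}$, and each can be computed to $O(\log N)$ bits in time $N^{o(1)}$. Scale by a sufficiently large fixed power of $N$ and round to integers. Distinct points of each set stay distinct. The optimum moves by $O(m)$, so a gap larger than $2$ remains.

The instance has $m=N^{\theta+o(1)}$ and $n=N^{1-\theta+o(1)}$, and it is built in time $N^{1+o(1)}$. We may assume $\delta<1$. An $O((mn)^{d-\delta})$ algorithm would then solve $k$-SAT in time $2^{(1-\delta/d+o(1))\nu}$ for every $k$, contradicting SETH. ∎

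**Corollary 4.7 (The ICP objective).** *With squared Euclidean distances, the optimum can be computed exactly in time $(mn)^d\operatorname{polylog}(mn\Delta)$, and the lower bound of Theorem 4.2 holds.*

Appendix C gives the changes to the proofs.

The remote points used above make the relative gap very small. To bound the exponent of $1/\varepsilon$, we need gadgets whose distances are barely larger than $N$.

**Theorem 4.8 (Lower bound for approximation).** *Fix $d\ge2$ and $\alpha,\beta\ge0$ with $\alpha+2\beta<d$. Under SETH, no algorithm that is given $A$, $B$ and $\varepsilon$ computes a $(1+\varepsilon)$-approximation of Euclidean $\operatorname{CDuT}$ in time $m^{O(1)}n^\alpha\varepsilon^{-\beta}\operatorname{polylog}\Delta$.*

We will place the allowed values of each constraint along a line. For $d\ge3$, the distance to a line has curvature that overwhelms the gap. The next lemma cancels it to any prescribed order, using distances to other curves.

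**Lemma 4.9 (Curves with almost constant total distance).** *For every integer $D\ge2$, there are $s_0,c'>0$ and polynomial curves $\omega_1,\dots,\omega_J:\mathbb R\to\mathbb R^d$ with real algebraic coefficients and the following properties. Write $u_i=\omega_i(0)$ and $f_i(x)=\min_{|s|\le s_0}|x-\omega_i(s)|$.*

1. *$\omega_1(s)=e_2+se_1$, and every $u_i$ is a unit vector.*
2. *As $x\to0$, each minimum is attained at some $s=O(|x|)$, and $\sum_if_i(x)=J+O(|x|^D)$.*
3. *$\sum_i|x-u_i|\ge J+c'\min(1,|x|^2)$ for all $x$.*

Appendix D gives the proof.

*Proof of Theorem 4.8.* Fix a small rational $\delta\in(0,1)$, and take the curves of Lemma 4.9 for $D=\lceil36/\delta\rceil$. They do not depend on the formula. Apply Lemma 4.3, and put

$$H=N^{1+\delta},\qquad\rho=N^{-\delta/2},\qquad\tau=N^{-\delta}/H,\qquad\zeta=H\tau^2=N^{-2\delta}/H.$$

The choice of $D$ gives $H\rho^{D/3}\le\zeta$.

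Consider one constraint $(\lambda,S)$. Rotate the whole family of curves so that $\omega_1(s)=u_1+s\lambda/|\lambda|$, where $u_1\perp\lambda$. Take the pairs $(\{0\},B_i)$, where

$$B_1=\{Hu_1+z\lambda/|\lambda|^2:z\in S,\ |z|\le\rho H|\lambda|\},$$

$$B_i=\{H\omega_i(s):s\in\tau\mathbb Z,\ |s|\le\rho\}\qquad(i\ge2).$$

Let $R(t)=\sum_i\operatorname{dist}(t,B_i)$ and $x=t/H$. Let $e(t)=\operatorname{dist}(\langle\lambda,t\rangle,S)/|\lambda|$, which is at most $N^{o(1)}$ by periodicity.

First suppose $t\in[0,N]^d$ and $e(t)=0$. Then $|x|=o(\rho)$, and the projection of $t$ onto the line $H\omega_1$ belongs to $B_1$. For $i\ge2$, a sampled parameter lies within $\tau$ of the minimizing one. The derivative in $s$ vanishes at the minimizer, so $\operatorname{dist}(t,B_i)\le Hf_i(x)+O(H\tau^2)$. Property 2 gives

$$R(t)\le JH+O(\zeta).\tag{4}$$

Next we claim that, for every $t$,

$$R(t)\ge JH+\frac{e(t)^2}{5H}-O(\zeta).\tag{5}$$

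Suppose $|x|\le\rho^{1/3}$. For all $i$ we have $\operatorname{dist}(t,B_i)\ge Hf_i(x)$. For $i=1$, Pythagoras' theorem and $f_1(x)\le2$ give the stronger bound

$$\operatorname{dist}(t,B_1)\ge\sqrt{H^2f_1(x)^2+e(t)^2}\ge Hf_1(x)+\frac{e(t)^2}{5H}.$$

Now (5) follows from property 2.

Suppose instead $|x|>\rho^{1/3}$. Every point of $B_i$ lies within $O(\rho H)$ of $Hu_i$. Property 3 gives

$$R(t)\ge H\bigl(J+c'\rho^{2/3}-O(\rho)\bigr)\ge JH+1,$$

which again implies (5).

Combine the pairs of all constraints by Lemma 4.6, and put $V=|G|JH$. By (4), a satisfiable formula gives $\mathrm{OPT}\le V+N^{-2\delta+o(1)}/H$. By (5) and Lemma 4.3, an unsatisfiable one gives $\mathrm{OPT}\ge V+N^{-o(1)}/H$. Since $V=HN^{o(1)}$, accuracy $\varepsilon=N^{-2-3\delta}$ distinguishes the cases. Scaling and rounding as before preserves this, with $\Delta=N^{O(1)}$.

The instance has $m=N^{o(1)}$ and $n\le N^{1+2\delta}$. The supposed algorithm would decide the formula in time

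$$N^{1+2\delta+o(1)}+N^{\alpha(1+2\delta)+\beta(2+3\delta)+o(1)}.$$

For a small enough $\delta$, independent of $k$, this is $O(N^{d-\delta})$. That contradicts SETH. ∎

## 5 Discussion

Under SETH, the sweep of [1] extends optimally to every fixed Euclidean dimension: one runs it on $O((mn)^{d-1})$ lines and maintains a geometric median along the way. For approximation algorithms that are polynomial in $m$ and at most quadratic in $n$, the best exponent of $1/\varepsilon$ lies between $d/2-1$ and $d/2$.

Two cases remain open. For $p\ne2$ we prove the lower bound but have no matching algorithm, because Lemma 3.1 uses linear bisectors. For $\ell_1$ and $\ell_\infty$ the lower bound does not apply, because Lemma 4.5 needs a smooth norm to produce linear forms in arbitrary directions.

## References

[1] G. Halevi, D. Zhang, J. Zhang. Approximate algorithms for Chamfer distance under translation. arXiv:2605.25280, 2026.

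[2] K. Bringmann, F. Staals, K. Węgrzycki, G. van Wordragen. Fine-grained complexity of Earth Mover's Distance under translation. SoCG 2024.

[3] E. Ezra, M. Sharir, A. Efrat. On the performance of the ICP algorithm. *Comput. Geom.* 41, 2008.

[4] V. Koltun, M. Sharir. The partition technique for overlays of envelopes. *SIAM J. Comput.* 32, 2003.

[5] R. Ben-Avraham, M. Henze, R. Jaume, B. Keszegh, O. E. Raz, M. Sharir, I. Tubis. Partial-matching and Hausdorff RMS distance under translation: combinatorics and algorithms. arXiv:1411.7273.

[6] K. Bringmann, A. Nusser. Translating Hausdorff is hard. SoCG 2021.

[7] T. M. Chan. Minimum $L_\infty$ Hausdorff distance of point sets under translation: generalizing Klee's measure problem. SoCG 2023.

[8] S. Angrick, K. Buchin, G. Gokaj, M. Künnemann. Computing $L_\infty$ Hausdorff distances under translations. SoCG 2026.

[9] C. Bajaj. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.* 3, 1988.

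[10] L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.* 73, 1987.

[11] L. Stockmeyer, A. Meyer. Word problems requiring exponential time. STOC 1973.

[12] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17, 1970.

[13] J. A. Clarkson. Uniformly convex spaces. *Trans. Amer. Math. Soc.* 40, 1936.

[14] P. Seymour, T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.* 52, 1984.

[15] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.* 62, 2001.

[16] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

## Appendix A: Proof of Lemma 3.2

Let $L=\lceil C\log(2m\Delta/\varepsilon)\rceil$ for a large constant $C$. Use half-open dyadic cubes with side lengths from $1$ to $\Theta(\Delta)$. For each nonempty cube $Q$, store in a dictionary the sum over $X\cap Q$ of every monomial of degree at most $2L$. An update changes polylogarithmically many integers of polylogarithmic length.

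**Evaluation.** Given a rational $t\in K$, descend from the $O(1)$ largest cubes. Stop at $Q$ if it has side $1$, or if the distance $\rho$ from $t$ to its center is at least $10\operatorname{diam}Q$. A packing argument shows that $O(1)$ cubes are visited at each level.

A cube of side $1$ holds copies of a single point, and we evaluate its contribution directly. For $x$ in any other stopping cube, $y=|t-x|^2/\rho^2-1$ satisfies $|y|\le1/2$. Therefore

$$\Bigl|\,|t-x|-\rho\sum_{j=0}^L\binom{1/2}{j}y^j\Bigr|\le\rho2^{-L}.$$

The sum is a polynomial in $x$ of degree at most $2L$, so its total over $X\cap Q$ is a linear combination of stored values. We can thus evaluate $s(t)$ within $O(m\Delta2^{-L})$, in time polynomial in $L$ and the bit length of $t$.

**Minimization.** Consider ternary search for a convex $m$-Lipschitz function on $[-2\Delta,2\Delta]$, with evaluation error $\chi$. Each step discards the outer third next to the larger of two estimates. By convexity, this raises the minimum over the remaining interval by at most $2\chi$. After $2L$ steps, any remaining point is optimal within $4L\chi+O(m\Delta2^{-L})$.

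Partial minima of $s$ over the cube $[-2\Delta,2\Delta]^d$ are convex and $m$-Lipschitz. So we can nest this search over the $d$ coordinates. It makes $O(L^d)$ evaluations, at points of bit length $O(L)$. The returned value and the cost of the returned point are both within $O(L^dm\Delta2^{-L})\le\varepsilon$ of $\min s$. ∎

## Appendix B: Proof of Lemma 4.6

Let $F(t)=\sum_i\operatorname{CD}(A_i+t,B_i)$. We always have $\operatorname{CD}(A+t,B)\le F(t)$, and $F(0)\le2dMD$.

Suppose $|t_j|>4dMD$ for some $j$. The extreme $j$-th coordinates of $A$ and $B$ in the direction of $t_j$ differ by at most $2D$. Some point of $A+t$ is therefore farther than $2dMD$ from $B$. Neither function is minimized at such a $t$.

Otherwise each translated point is within $6d^2MD$ of its own copy of $B_i$, and at least $20d^2MD-6dMD$ from every other copy. The two functions then agree.

For squared distances, the same argument applies with $F(0)\le M(2dD)^2\le(2dMD)^2$. ∎

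## Appendix C: Proof of Corollary 4.7

Squaring does not change nearest neighbors, so some strict assignment is again optimal. For a multiset $X$ of $m$ differences, the minimum cost is $\sum_{x\in X}|x|^2-|\sum_{x\in X}x|^2/m$. Maintaining these two sums along Lemma 3.1 gives the algorithm.

For the lower bound, keep the sets $A_g$ and $Z_g$ and identity (2). Put $M=2\mu|G|$ and $\eta=(M+1)/(2\kappa)$. Choose a unit vector $w\perp\lambda_g$, and let $B_g^\pm$ consist of the points

$$\eta z\lambda_g\pm h_zw,\qquad h_z=\sqrt{H^2+\eta z^2-\eta^2z^2|\lambda_g|^2}\qquad(z\in Z_g).$$

The squared distance from $y$ to such a point is

$$|y|^2+H^2+\eta(z^2-2z\langle\lambda_g,y\rangle)\mp2h_z\langle w,y\rangle.$$

Since $|h_z-H|\le N^{O(1)}/H$, the squared distances from $y$ to $B_g^+$ and $B_g^-$ sum to

$$2|y|^2+2H^2+2\eta\,\varphi_{Z_g}(\langle\lambda_g,y\rangle),$$

with error at most $N^{O(1)}|y|/H$.

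Take all pairs $(A_g,B_g^\pm)$ and one more pair $(\{a_0\},\{0\})$. Choose $a_0$ so that the $M+1$ source points have centroid $-t_0$. Their terms $|a+t|^2$ sum to $2\eta\kappa|t-t_0|^2$ plus a constant.

Take $H$ to be a sufficiently large fixed power of $N$. Then (3) holds for a computable $V$, with $Q(x)=\kappa|x|^2$, $E_2'=0$ and $|E_1'|\le N^{-6}(1+|x|)$. The gap follows as before. Scaling by $N^C$ multiplies it by $N^{2C}$, while rounding changes the optimum by at most $N^{C+O(1)}$. A large constant $C$ completes the reduction. ∎

## Appendix D: Proof of Lemma 4.9

**One curve.** Let $\pi(s)=\sum_{j=1}^D\pi_js^{2j}$ with $\pi_1>-1/2$, and put $\omega_\pi(s)=se_1+(1+\pi(s))e_2$. Up to terms of order three in $(x,s)$,

$$|x-\omega_\pi(s)|=1-x_2+\pi_1s^2+\tfrac12(s-x_1)^2+\tfrac12\sum_{i\ge3}x_i^2.$$

Near the origin this is strictly convex in $s$. By the implicit function theorem, it has an analytic local minimizer $s(x)=x_1/(1+2\pi_1)+O(|x|^2)$. The minimum value is

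$$f_\pi(x)=1-x_2+\frac{\pi_1}{1+2\pi_1}x_1^2+\frac12\sum_{i\ge3}x_i^2+O(|x|^3).$$

**Cancellation on average.** Averaging $f_\pi(U^{-1}x)$ over $U\in SO(d)$ gives a radial series $1+\sum_{j\ge1}M_j(\pi)|x|^{2j}$. We choose $\pi$ so that $M_j(\pi)=-M_j(0)$ for all $j\le D$.

First,

$$M_1(\pi)=\frac1d\Bigl(\frac{\pi_1}{1+2\pi_1}+\frac{d-2}2\Bigr),$$

so we take $\pi_1=-(d-2)/(2d-3)>-1/2$.

For $j\ge2$, differentiate the minimum value with respect to $\pi_j$. The derivative in $s$ vanishes at $s(x)$, so

$$\frac{\partial f_\pi(x)}{\partial\pi_j}=s(x)^{2j}\,\frac{1+\pi(s(x))-x_2}{f_\pi(x)}=\Bigl(\frac{x_1}{1+2\pi_1}\Bigr)^{2j}+O(|x|^{2j+1}).$$

Thus $M_1,\dots,M_{j-1}$ do not depend on $\pi_j$, and $M_j$ is affine in $\pi_j$ with positive slope. We can solve for $\pi_2,\dots,\pi_D$ in turn. The solutions are rational, because the Taylor coefficients at each step and the spherical averages of monomials are rational.

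The degree-$D$ Taylor polynomial of $f_0+f_\pi$ now has rotational average equal to the constant $2$.

**Finitely many rotations.** We use the theorem of Seymour and Zaslavsky [14]. It states that a continuous integrable map into a finite-dimensional real vector space, defined on a path-connected space with a Borel probability measure of full support, has integral equal to its unweighted average over some finite set.

Apply it to the map sending $U\in SO(d)$ to the degree-$D$ Taylor polynomial of $(f_0+f_\pi)(U^{-1}x)$. We obtain rotations $U_1,\dots,U_{J'}$ with

$$\sum_i(f_0+f_\pi)(U_i^{-1}x)=2J'+O(|x|^{D+1}).$$

The conditions on the $U_i$ are finitely many polynomial equations over $\mathbb Q$. Since they have a real solution, they have a real algebraic one. Multiplying by $U_1^{-1}$, we may assume $U_1$ is the identity. The curves $U_i\omega_0$ and $U_i\omega_\pi$ then satisfy properties 1 and 2 for a small $s_0$.

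**The global bound.** If the base points $u_i$ are all parallel, add a copy of the family under a rational rotation that changes their direction. This preserves properties 1 and 2.

The linear term in property 2 gives $\sum_iu_i=0$. The convex function $\sum_i|x-u_i|$ therefore has value $J$ and gradient zero at the origin. Its Hessian there is $\sum_i(I-u_iu_i^{\mathsf T})$, which is positive definite. Property 3 follows near the origin from Taylor's theorem, and elsewhere from convexity. ∎
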